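# Sharp Limits of the Cycle Test for Binary Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle Self-Training (CST) judges target pseudo-labels by training a classifier on them and testing that classifier on the source domain. We determine how much such a test can reveal in binary classification with unlimited target data. First, take frozen features in $\mathbb R^d$, a least-squares target head, and any target distribution with finite second moments and no mass on hyperplanes through the origin. For almost every source sample of size $n\le d/2-1$, whatever its labels, $e^{\Omega(d-2n)}$ nearly uncorrelated heads complete the cycle without a source mistake and have target error exactly $1/2$. Second, we study a test on the target, which asks that $R$ rounds of retraining change at most an $\varepsilon$ fraction of the pseudo-labels. Under an anti-concentration condition, $e^{\Omega(\varepsilon d/(R\Lambda))}$ nearly uncorrelated heads pass, where $\Lambda$ is a logarithmic condition number. Hence a learner that is promised only that the ground truth passes needs $\Omega(\varepsilon d/(R\Lambda))-O(1)$ source labels. These two bounds extend to continuous, label-symmetric retraining rules that do not increase the training loss, including rules with Tsallis entropy regularization. A Gaussian target with a ridge head matches the threshold $d/2$ up to one value of $n$. It also matches the exponent and the label bound, up to constants and an additive $\log d$.

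## 1 Introduction

In unsupervised domain adaptation, a learner has labeled source data and unlabeled target data. Self-training fills in the missing labels with the learner's own predictions. Under distribution shift these pseudo-labels may be wrong, and there are no target labels against which to check them.

A natural check is to send them back. One trains a new classifier on the pseudo-labeled target and evaluates it on the labeled source. This check appeared as circular or reverse validation [2, 3] and has been used for model selection [4]. Liu, Wang and Long [1] turned it into a training objective, *Cycle Self-Training* (CST), which remains in use [24]. Its premise is that a classifier trained on bad pseudo-labels will fail on the source. They support this with a target error bound under an expansion assumption, and with an example in which the cycle singles out the ground truth.

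How far can the second result be extended? A counterexample on one distribution would say little, since the cycle might still be decisive on most distributions of interest. We therefore prove lower bounds that hold for *each* target distribution meeting a regularity condition. We then construct a distribution on which the cycle is about as informative as these bounds allow. All our results concern two classes.

We first analyze the test on the source, with frozen $d$-dimensional features and a least-squares head. With at most $d/2-1$ source examples drawn from a density, it accepts chance-level classifiers with probability one, on every nondegenerate target. With $\lfloor d/2\rfloor+1$ suitable examples it can identify the ground truth to any prescribed accuracy.

One might try to improve the test by also comparing the two classifiers on the target, where data are plentiful, or by running several rounds. We quantify both repairs. With tolerance $\varepsilon$ and $R$ rounds, every anti-concentrated target admits $\exp(\Omega(\varepsilon d/(R\Lambda)))$ pseudo-labelings that confirm themselves, any two of which disagree on about half the data. Here $\Lambda$ is a logarithmic condition number. It is an absolute constant for log-concave targets with ordinary least squares. The dependence on each of $\varepsilon,d,R,\Lambda$ is optimal, up to an additive $\log d$ in the exponent.

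The lower bounds rest on a symmetry: retraining commutes with exchanging the two class names. This makes the Borsuk–Ulam theorem available without any formula for the target distribution.

## 2 Preliminaries

Let $P$ and $Q$ be the source and target distributions, with labels in $\{\pm1\}$. A model $w=(\theta,\phi)$ consists of a head $\theta\in\mathbb R^d$ and a feature map $h_\phi$. Its score is $g_w(x)=\theta^\top h_\phi(x)$ and its prediction is $f_w=\operatorname{sign}(g_w)$, with $\operatorname{sign}(0)=1$. Write
$$D(w,w')=Q(f_w\ne f_{w'}),\qquad \mathrm{Err}_Q(w)=Q(f_w(x)\ne y),$$
and define $D_P$ and $\mathrm{Err}_P$ in the same way on the source. We set $-w=(-\theta,\phi)$. A map $F$ is *odd* if $F(-w)=-F(w)$ and *even* if $F(-w)=F(w)$.

**Frozen features.** When $\phi$ is fixed, we write $x\in\mathbb R^d$ for the feature vector and identify $w$ with $\theta$. We call $Q$ *nondegenerate* if $\mathbb E_Q\|x\|^2<\infty$ and every hyperplane through the origin has probability zero.

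**The cycle.** The forward step of CST labels the target by $f_\theta$. The reverse step fits a target head to these labels by least squares. We allow a ridge penalty $\lambda\ge0$ and give the reverse step the whole target population:
$$T(\theta)=M^{-1}\,\mathbb E_Q[f_\theta(x)\,x],\qquad M=\mathbb E_Q[xx^\top]+\lambda I. \tag{1}$$
Put $\|\theta\|_M^2=\theta^\top M\theta$. Section 3 introduces more general maps $T$.

**Definition 1 (cycle tests).** A head $\theta$ passes the *source test* on $(x_i,y_i)_{i\le n}$ if $y_i\theta^\top x_i>0$ and $y_iT(\theta)^\top x_i>0$ for all $i$. A model $w$ passes the *$(\varepsilon,R)$-target test* if $D(w,T^Rw)\le\varepsilon$.

Counting heads that are nearly equal would be uninformative, so we count only classifiers that are far apart.

**Definition 2 (spread sets).** A finite set of models is *$\delta$-spread* if $|D(w,w')-\frac12|\le\delta$ for any two distinct members.

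### 2.1 Limitations of the Existing Guarantees

Theorem 1 of [1] bounds the target error of a source model by
$$\mathrm{Err}_Q(w)\le \mathrm{Err}_P(Tw)+D(w,Tw)+(\text{expansion and robustness terms}).$$
Our two tests correspond to the first two terms. The remaining terms require the classes to be well connected across domains, and the theorem does not say what the cycle achieves without them.

Theorem 4 of [1] has no robustness term. It treats one quadratic network with unlimited source data, and shows that the minimum-norm solution with zero cycle loss is correct. In that example the spurious features are linearly dependent on the target, so the reverse step loses the source head. The argument does not apply to nondegenerate features.

## 3 Approach

### 3.1 Retraining Rules

Our bounds for the target test use little about least squares, so we state them for a class of retraining procedures. Let $W=\mathbb R^d\times\Phi$, where $\Phi$ is a subset of a Euclidean space (a single point for frozen features). Assume that $w\mapsto g_w$ is continuous into $L^2(Q)$.

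**Losses.** Let $\ell\ge0$ be continuous and of at most quadratic growth, with $\ell(0)=1$. We require that, for some $s>0$,
$$1-\ell(z)\ \le\ sz\ \le\ \ell(-z)-\ell(z)\qquad\text{for all }z\ge0. \tag{2}$$
After normalization this holds for the squared loss and for cross-entropy. It also holds for cross-entropy plus the $\alpha$-Tsallis entropy of the prediction, over the range $\alpha\in[1,2]$ used in [1] (Appendix B). Given a continuous even regularizer $\Omega\ge0$, define
$$J(w';w)=\mathbb E_Q\,\ell\big(f_w(x)g_{w'}(x)\big)+\Omega(w'),\qquad G(w)=1-J(w;w).$$
Thus $J(w';w)$ is the loss of $w'$ on the pseudo-labels of $w$. We call $G$ the *confidence*. It is continuous, even and at most $1$. Let $W_+=\{w:G(w)>0\}$.

**Definition 3 (retraining rule).** A retraining rule is a continuous odd map $T:W_+\to W$ with $J(Tw;w)\le J(w;w)$.

Such a rule maps $W_+$ into itself (Lemma 4), so it can be iterated. We make two assumptions on the target.

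**Assumption 1 (anti-concentration).** There is $a\ge1$ such that $Q(|g_w|\le t\,\mathbb E_Q|g_w|)\le at$ for all $w\in W_+$ and $t>0$.

**Assumption 2 (dimension and conditioning).** There are $k\ge1$, $\Lambda\ge1$ and a continuous odd map $\iota:\mathbb S^{k-1}\to W$ with $G\circ\iota\ge e^{-\Lambda}$.

**Examples.** Under Assumption 1, the map (1) and ridge-regularized logistic regression on the head are retraining rules. So is any fixed number of gradient steps on all parameters, started at $w$, provided that $\nabla_{w'}J(w';w)$ is jointly continuous and $L$-Lipschitz in $w'$ and the step size is at most $1/L$.

For (1) on a nondegenerate target, Assumption 2 always holds with $k=d$ and
$$\Lambda=\max\Big\{1,\ \log\max_{\theta\ne0}\frac{\|\theta\|_M^2}{(\mathbb E_Q|\theta^\top x|)^2}\Big\}. \tag{3}$$
Suppose that $\lambda=0$ and that $x$ or $yx$ has a log-concave density. Then $a$ and $\Lambda$ are bounded by absolute constants. This covers symmetric mixtures of two Gaussians at every separation. Appendix B verifies these two claims.

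### 3.2 Counting by Symmetry

We measure a symmetric set of models by its Krasnoselskii genus, a topological notion of dimension. A sphere in $\mathbb R^k$ has genus $k$, and imposing one odd equation lowers the genus by at most one. The proofs have three steps.

**Slow trajectories.** Changing a fraction $c$ of the pseudo-labels raises $\log G$ by at least $c^2/(3a)$, and $\log G$ can rise by at most $\Lambda$ in total. This forces a set of genus $\Omega(\varepsilon k/(a\Lambda))$ to move slowly for about $1/\varepsilon$ rounds. Following whole trajectories matters here, since one round would give only $\varepsilon^2$ in place of $\varepsilon$.

**From genus to cardinality.** By a random projection, a set of genus $\nu$ contains $e^{\Omega(\delta^2\nu)}$ classifiers that form a $\delta$-spread set.

**Arbitrary source labels.** Fitting given labels is not a symmetric condition. We instead ask both heads to vanish on the source inputs, which is symmetric. A perturbation argument and the Lebesgue density theorem then produce the prescribed signs for almost every sample.

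## 4 Theoretical Analysis

We state the lower bounds first and the matching example last. The proofs are in Appendix A.

### 4.1 The Source Test Accepts Chance-Level Heads

**Theorem 1.** *Let the features be frozen, let $Q$ be nondegenerate with arbitrary labels, and let $T$ be given by (1). Let $1\le n\le d/2-1$ and $0<\delta\le1/4$, and put $N_0=\exp(\delta^2(d-2n-1)/2)$.*

*(a) For every $(y_1,\dots,y_n)\in\{\pm1\}^n$ and Lebesgue-almost every $(x_1,\dots,x_n)$, there is a $\delta$-spread set of at least $N_0/6$ heads that pass the source test and have $\mathrm{Err}_Q(\theta)=1/2$.*

*(b) Fix a subspace $V$ of dimension at most $n$ and draw $z\sim\mathcal N(0,M)$. With probability at least $1/5$, there is a $\delta$-spread set of at least $N_0/18$ heads that have $\mathrm{Err}_Q(\theta)=1/2$ and satisfy*
$$y\,\theta^\top x\ge\tfrac1{10}\|\theta\|_M,\qquad y\,T(\theta)^\top x\ge\tfrac1{10}\|T(\theta)\|_M\qquad\text{for all }y\in\{\pm1\},\ x\in yz+V.$$

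Part (a) holds with probability one whenever the source features have a density. Part (b) concerns sources with a random class direction $z$ and arbitrary within-class variation in $V$. For such sources the conclusion survives unlimited source data, and both heads have constant normalized margin.

### 4.2 The Target Test Leaves Exponentially Many Candidates

**Theorem 2.** *Let $T$ be a retraining rule, and suppose Assumptions 1 and 2 hold. Let $R\ge1$, $0<\delta\le1/4$ and $0<\varepsilon\le\delta/4$.*

*(a) There is a $\delta$-spread set of at least*
$$\frac13\exp\Big(\frac{\delta^3\,\varepsilon k}{64\,aR\Lambda}\Big)$$
*models that pass the $(\varepsilon,R)$-target test and have confidence at least $e^{-\Lambda}$.*

*(b) Suppose also that the features are frozen and that $2n+1\le\varepsilon^2k/(8aR\Lambda)$. For every $(y_i)_{i\le n}$ and almost every $(x_i)_{i\le n}$, there is a $\delta$-spread set of at least $\frac16\exp(\delta^3\varepsilon k/(128\,aR\Lambda))$ heads with the properties in (a) that also pass the source test (for $T^R$) and have $\mathrm{Err}_Q(\theta)=1/2$.*

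Any method that discards the models failing a test presumes that the ground truth passes it. The next theorem bounds the value of that knowledge for all learners.

**Theorem 3.** *Let $T$ be a retraining rule, suppose Assumptions 1 and 2 hold, and let $R\ge1$ and $0<\varepsilon\le1/64$. Fix any source marginal. A learner knows $T$ and both marginals. It is promised that both domains are labeled by some $f_{w^*}$, where $w^*$ passes the $(\varepsilon,R)$-target test and $G(w^*)\ge e^{-\Lambda}$. Suppose that for every such $w^*$, given $n$ i.i.d. labeled source examples, it outputs a classifier with target error at most $1/4$ with probability at least $1/2$. Then*
$$n\ \ge\ 2^{-18}\,\frac{\varepsilon k}{aR\Lambda}-6 .$$

The learner may be randomized, and its output need not lie in the model class. If $D_P\le B\cdot D$, the promise also implies the population cycle bound $\mathrm{Err}_P(T^Rw^*)\le B\varepsilon$, so adding that bound to the promise does not help.

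**Main insights.** Theorem 2(b) with $R=1$ makes the first term of the bound in Section 2.1 zero on the sample, and the second at most $\varepsilon$. The target error is nevertheless $1/2$. This happens for every target that meets the assumptions, however it is labeled. For frozen features with bounded $a$ and $\Lambda$, Theorem 3 shows that the target test can yield a dimension-free label requirement only if $R/\varepsilon=\Omega(d)$.

### 4.3 Best Case for the Cycle

We now show that the bounds are tight. Given $d\ge2$ and $\Lambda\ge1$, let
$$A=\operatorname{diag}\big(e^{-j\Lambda/(2d)}\big)_{j=1}^d,\qquad \Sigma=A(I-A)^{-1}.$$
Take the target marginal $\mathcal N(0,\Sigma)$ and the rule (1) with $\lambda=1$. One round of the cycle then multiplies the head by $A$, up to scale. A head that changes little must therefore concentrate on a short window of coordinates.

**Theorem 4.** *This example satisfies Assumptions 1 and 2 with $a=1$, $k=d$ and the given $\Lambda$. Moreover:*

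*(a) Let the ground truth be $\theta^*=e_d$. For every $\eta>0$ there is a nonempty open set of source samples of size $\lfloor d/2\rfloor+1$, labeled by $\theta^*$, on which $\theta^*$ passes the source test and every passing head has target error below $\eta$.*

*(b) Let $R\ge1$, $0<\rho\le1/8$ and $0<\varepsilon\le\rho/8$. The heads that pass the $(\varepsilon,R)$-target test are covered by at most*
$$d\,(3/\rho)^{1+24\varepsilon d/(\rho R\Lambda)}$$
*balls of $D$-radius $\rho$. In particular, for $\varepsilon\le1/64$ and $\delta<1/4$, every $\delta$-spread set of such heads has size $\exp(O(\log d+\varepsilon d/(R\Lambda)))$.*

*(c) Suppose that $D/B\le D_P\le B\cdot D$ for some $B\ge1$, and that $\varepsilon\le1/(64B^2)$. Then the task in Theorem 3 can be solved with $C_B(\log d+\varepsilon d/(R\Lambda))$ source examples, where $C_B$ depends only on $B$.*

## 5 Related Work

**Cycles and Domain Adaptation.** The closest work is [1], discussed in Section 2.1. Guarantees based on expansion [5, 6, 7] use the robustness of the classifier and are consistent with our bounds. The hardness results of Ben-David and Urner [8] use distributions constructed to be hard. Shu et al. [9] show that feature matching can fail when the feature map has high capacity. Moriakov et al. [10] describe the many exact solutions of a different cycle, that of CycleGAN. Our bounds already hold for linear heads and apply to each regular target. We know of no earlier quantitative lower bound of this kind for reverse validation or CST.

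**Self-Training.** Self-training of linear classifiers has been analyzed mainly on Gaussian or log-concave mixtures [11, 12, 13]. Oymak and Gulcu [11] note that reusing a sample can lead to poor fixed points. Our approximate fixed points exist in the population. Viewing self-training as descent on an objective is classical [14], and for $M=I$ the map (1) is Kwak's iteration for $L^1$ principal components [15]. The spectral filtering in our example resembles the analysis of self-distillation by Mobahi et al. [16].

**Topological Methods.** Bounding the genus of successive level sets is the method of Lusternik–Schnirelmann theory [17]. In its classical form it gives $d$ pairs of critical points of an even function on $\mathbb S^{d-1}$, with no separation between them. Exponentially many nearly orthogonal near-optima are known for random spin glass energies [22], whereas our objective is deterministic. Our packing lemma combines Gordon's inequality [18] with the familiar idea that a margin permits random projection [19]. Borsuk–Ulam arguments have also given lower bounds for sign-rank [20] and list replicability [21].

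## 6 Conclusion

For binary problems with frozen nondegenerate features and a least-squares head, the source test needs about $d/2$ generic examples before it can exclude chance-level heads. Under anti-concentration, the target test leaves $\exp(\Omega(\varepsilon d/(R\Lambda)))$ very different candidates. One Gaussian example shows that both limits are essentially attained. Guarantees for CST that go beyond them must use further information, such as robustness, norm constraints, the numerical value of the cycle loss, or a preference for the most confident model.

## A Details in Section 4

### A.1 Proof of Theorem 1

We begin with three lemmas, which are also used for Theorem 2. A set $E\subset W$ is *symmetric* if $E=-E$. Its *genus* $\operatorname{gen}(E)$ is the least $q$ for which there is a continuous odd map $E\to\mathbb R^q\setminus\{0\}$. The genus is $\infty$ if there is no such $q$, and $\operatorname{gen}(\emptyset)=0$. The following facts are standard [17].

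**Lemma 1 (properties of the genus).**

*(i) $\operatorname{gen}(\mathbb S^{k-1})=k$.*

*(ii) If there is a continuous odd map $E\to E'$, then $\operatorname{gen}(E)\le\operatorname{gen}(E')$.*

*(iii) If the symmetric sets $E,E'$ are closed in $E\cup E'$, then $\operatorname{gen}(E\cup E')\le\operatorname{gen}(E)+\operatorname{gen}(E')$.*

*(iv) If $\Psi:E\to\mathbb R^r$ is continuous and odd, then $\operatorname{gen}(\Psi^{-1}(0))\ge\operatorname{gen}(E)-r$.*

*Proof.* Part (i) is the Borsuk–Ulam theorem, and (ii) follows by composition. A continuous odd map from a closed symmetric subset into $\mathbb R^q$ has a continuous odd extension: take a Tietze extension $F$ and replace it by $(F(w)-F(-w))/2$. For (iii), extend nonvanishing odd maps on $E$ and $E'$ and concatenate them. For (iv), extend a nonvanishing odd map on $\Psi^{-1}(0)$ and concatenate it with $\Psi$. ∎

Suppose $Q(g_w=0)=0$ for all $w$ in a symmetric set. On that set, $w\mapsto f_w$ is a continuous odd map into the unit sphere of $L^2(Q)$. Indeed, convergence of scores in probability to an almost surely nonzero limit implies convergence of their signs in probability. Also,
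$$\langle f_w,f_{w'}\rangle=1-2D(w,w'),\qquad \mathbb E_Q[yf_w]=1-2\,\mathrm{Err}_Q(w). \tag{4}$$

We use Gordon's inequality [18] in the following form. Let $K$ be a nonempty closed subset of $\mathbb S^{p-1}$, let $\Gamma$ be a $q\times p$ standard Gaussian matrix, and let $\gamma\sim\mathcal N(0,I_p)$. Then
$$\mathbb E\min_{u\in K}\|\Gamma u\|\ \ge\ \frac q{\sqrt{q+1}}-\mathbb E\max_{u\in K}\langle\gamma,u\rangle. \tag{5}$$

**Lemma 2 (large genus gives many classifiers).** *Let $E\subset W$ be symmetric with $\operatorname{gen}(E)\ge\nu>0$, and suppose $Q(g_w=0)=0$ for all $w\in E$. For $0<\delta\le1/2$, the set $E$ contains a $(\delta/2)$-spread set of size at least $\frac13e^{\delta^2\nu/2}$.*

*Proof.* By (4), we need models whose predictions have pairwise inner products in $[-\delta,\delta]$. If arbitrarily large such families exist, we are done. Otherwise take a largest one, with predictions $v_1,\dots,v_N$. By maximality, every $w\in E$ has $|\langle f_w,v_i\rangle|>\delta$ for some $i$.

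Put $\chi(t)=\operatorname{sign}(t)(|t|-\delta)_+$ and
$$\pi(w)=\frac{\sum_i\chi(\langle f_w,v_i\rangle)\,v_i}{\sum_i|\chi(\langle f_w,v_i\rangle)|}.$$
This map is continuous and odd, with values in $C=\operatorname{conv}\{\pm v_1,\dots,\pm v_N\}$. The number $\langle\pi(w),f_w\rangle$ is a weighted average of values $|\langle f_w,v_i\rangle|$ that exceed $\delta$. Hence $\|\pi(w)\|>\delta$.

Work in the finite-dimensional span of the $v_i$, and let $K=\{u/\|u\|:u\in C,\ \|u\|\ge\delta\}$. This set is compact, and
$$\mathbb E\max_{u\in K}\langle\gamma,u\rangle\le\delta^{-1}\,\mathbb E\max_i|\langle\gamma,v_i\rangle|\le\delta^{-1}\sqrt{2\log(2N)}.$$
Take $q=\lceil2\delta^{-2}\log(2N)\rceil+1$. Since $q/\sqrt{q+1}>\sqrt{q-1}$, the right side of (5) is positive. So some linear map $\Gamma$ into $\mathbb R^q$ has no zero on $K$. The map $\Gamma\circ\pi$ is then continuous, odd and nonvanishing on $E$. Therefore $\nu\le q\le2\delta^{-2}\log(2N)+2$, which gives $N\ge\frac12e^{-\delta^2}e^{\delta^2\nu/2}\ge\frac13e^{\delta^2\nu/2}$. ∎

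The next lemma converts heads that vanish on the source into heads that fit prescribed labels.

**Lemma 3 (fitting arbitrary source labels).** *Let the features be frozen. Let $H$ be a symmetric set of heads with $Q(\theta^\top x=0)=0$ for all $\theta\in H$, let $\bar T:H\to\mathbb R^d$ be odd, and let $\delta<1/2$. Suppose that for every $X=(x_1,\dots,x_n)$ there are a $\delta$-spread set $F\subset H$ with $|F|\ge N$ and a vector $z$ such that*
$$\theta^\top x_i=\bar T(\theta)^\top x_i=0\quad(i\le n),\qquad(\theta^\top z)\,(\bar T(\theta)^\top z)>0\qquad\text{for all }\theta\in F.$$
*Then for every $(y_i)_{i\le n}$ and almost every $X$, some $\delta$-spread subset of $H$ of size at least $N$ consists of heads that pass the source test for $\bar T$.*

*Proof.* Fix the labels, and let $\mathcal G\subset(\mathbb R^d)^n$ be the set of $X$ for which the conclusion holds. It is open, because each of its points is witnessed by finitely many strict inequalities.

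Take any $X$, with its $F$ and $z$. Replace members of $F$ by their negatives so that $\theta^\top z>0$, and hence $\bar T(\theta)^\top z>0$, throughout $F$. Negating a head changes each disagreement $D$ involving it to $1-D$. So $F$ keeps its size and remains $\delta$-spread. Consider
$$\mathcal C=\{(\xi_1,\dots,\xi_n):\ y_i\theta^\top\xi_i>0\text{ and }y_i\bar T(\theta)^\top\xi_i>0\text{ for all }i\le n,\ \theta\in F\}.$$
This is an open cone, and it contains $(y_1z,\dots,y_nz)$. The orthogonality relations give $X+\mathcal C\subset\mathcal G$.

Thus $\mathcal G$ occupies at least a fixed positive fraction of every ball centered at $X$, where the fraction may depend on $X$. The complement of $\mathcal G$ therefore has no point of density one. By the Lebesgue density theorem it is a null set. ∎

*Proof of Theorem 1.* By nondegeneracy, $M$ is positive definite. The map $T$ is odd on $\mathbb S^{d-1}$, and it is continuous by dominated convergence. Moreover,
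$$\theta^\top M\,T(\theta)=\mathbb E_Q|\theta^\top x|>0. \tag{6}$$
For any $x_1,\dots,x_n$, define the continuous odd map
$$\Psi(\theta)=\Big((\theta^\top x_i)_{i\le n},\ (T(\theta)^\top x_i)_{i\le n},\ \mathbb E_Q[yf_\theta]\Big)\in\mathbb R^{2n+1}. \tag{7}$$
By Lemma 1, its zero set in $\mathbb S^{d-1}$ has genus at least $d-2n-1\ge1$. By Lemma 2, the zero set contains a $\delta$-spread set $F_0$ with $|F_0|\ge N_0/3$. By (4), every member of $F_0$ has target error $1/2$.

Draw $z\sim\mathcal N(0,M)$. For $\theta\in F_0$, the variables $\zeta=\theta^\top z/\|\theta\|_M$ and $\zeta'=T(\theta)^\top z/\|T(\theta)\|_M$ are jointly Gaussian, each standard normal. They are positively correlated by (6), so $\Pr(\zeta\zeta'>0)\ge1/2$.

(a) By averaging, some $z$ gives $\zeta\zeta'>0$ for at least half of $F_0$. Apply Lemma 3 with $\bar T=T$, $H=\{\theta\in\mathbb S^{d-1}:\mathrm{Err}_Q(\theta)=1/2\}$ and $N=N_0/6$.

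(b) Choose $x_1,\dots,x_n$ to span $V$. Call $\theta\in F_0$ *good* if $\zeta\zeta'>0$ and $|\zeta|,|\zeta'|\ge1/10$. Since $\Pr(|\zeta|<1/10)\le0.08$, each head is good with probability at least $0.5-0.16>1/3$. Hence the good fraction of $F_0$ is at least $1/6$ with probability at least $(\frac13-\frac16)/(1-\frac16)=\frac15$.

Negate good heads where necessary so that $\zeta,\zeta'>0$. For $x\in yz+V$ we have $y\theta^\top x=\theta^\top z$ and $yT(\theta)^\top x=T(\theta)^\top z$, which gives the stated margins. ∎

### A.2 Proof of Theorem 2

Assumption 1 gives $Q(g_w=0)=0$ on $W_+$, so Lemmas 2 and 3 apply there. We first show that changing pseudo-labels raises the confidence multiplicatively. This is why the final bound depends on $\Lambda$ and not on $e^\Lambda$.

**Lemma 4 (changed labels raise confidence).** *A retraining rule maps $W_+$ into $W_+$. Under Assumption 1, for all $w\in W_+$ and $R\ge1$,*
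$$\log G(T^Rw)-\log G(w)\ \ge\ \frac{D(w,T^Rw)^2}{3aR}.$$

*Proof.* Let $w'=Tw$ and $\Delta=\{x:f_w(x)\ne f_{w'}(x)\}$. By Definition 3 and the right inequality in (2),
$$G(w')-G(w)\ge J(w';w)-J(w';w')=\mathbb E_Q\Big[\mathbf 1_\Delta\big(\ell(-|g_{w'}|)-\ell(|g_{w'}|)\big)\Big]\ge s\,\mathbb E_Q\big[\mathbf 1_\Delta|g_{w'}|\big].$$
In particular $G(w')\ge G(w)>0$.

Put $c=Q(\Delta)$ and $\mu=\mathbb E_Q|g_{w'}|$. The left inequality in (2) and $\Omega\ge0$ give $s\mu\ge G(w')\ge G(w)$. By Assumption 1,
$$\mathbb E_Q\big[\mathbf 1_\Delta|g_{w'}|\big]=\mu\int_0^\infty Q\big(\Delta\cap\{|g_{w'}|>t\mu\}\big)\,dt\ \ge\ \mu\int_0^\infty(c-at)_+\,dt=\frac{\mu c^2}{2a}.$$
Thus $G(w')\ge G(w)(1+c^2/(2a))$. Since $\log(1+u)\ge2u/3$ on $[0,1/2]$, this proves the case $R=1$.

For general $R$, put $c_i=D(T^iw,T^{i+1}w)$ and sum over the rounds. The Cauchy–Schwarz and triangle inequalities give $\sum_{i<R}c_i^2\ge(\sum_{i<R}c_i)^2/R\ge D(w,T^Rw)^2/R$. ∎

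For the rest of this subsection, let
$$\bar T=T^R,\qquad m=\Big\lfloor\frac\delta{4\varepsilon}\Big\rfloor,\qquad\eta=\frac{m\varepsilon^2}{3aR},\qquad U_j=\{w:G(w)\ge e^{-\Lambda+j\eta}\}.$$
Then $m\ge1$, $\delta/8\le m\varepsilon\le\delta/4$ and $\eta\le1/3$. By Lemma 4, $\bar T$ maps $U_0$ into itself. Define the set of slow starting points
$$Z=\{w\in U_0:\ \log G(\bar T^mw)-\log G(w)\le\eta\}.$$
It is closed and symmetric.

**Lemma 5 (many trajectories are slow).** *We have $\operatorname{gen}(Z)\ge m\varepsilon^2k/(4aR\Lambda)$. For each $w\in Z$ there is $0\le i<m$ such that $\hat w=\bar T^iw$ passes the $(\varepsilon,R)$-target test and $D(w,\hat w)\le\delta/4$.*

*Proof.* Let $Y_j=\{w\in U_0:\bar T^mw\in U_{j+1}\}$, which is closed and symmetric. A point of $U_j$ outside $Z$ gains more than $\eta$ in $\log G$, so $U_j\subset Z\cup Y_j$. The map $\bar T^m:Y_j\to U_{j+1}$ is continuous and odd. Lemma 1 therefore gives
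$$\operatorname{gen}(U_j)\le\operatorname{gen}(Z)+\operatorname{gen}(U_{j+1}).$$
Assumption 2 gives $\operatorname{gen}(U_0)\ge k$. Since $G\le1$, the set $U_j$ is empty for $j=\lfloor\Lambda/\eta\rfloor+1$. Iterating, and using $\eta\le\Lambda/3$,
$$k\le\Big(\frac\Lambda\eta+1\Big)\operatorname{gen}(Z)\le\frac{4\Lambda}{3\eta}\operatorname{gen}(Z).$$
This is the first claim.

For $w\in Z$, put $c_i=D(\bar T^iw,\bar T^{i+1}w)$. Lemma 4 gives $\sum_{i<m}c_i^2\le3aR\eta=m\varepsilon^2$. Hence $c_i\le\varepsilon$ for some $i<m$. For that $i$, Cauchy–Schwarz gives $D(w,\bar T^iw)\le\sum_{l<m}c_l\le m\varepsilon\le\delta/4$. ∎

*Proof of Theorem 2.* (a) Lemma 5 and $m\varepsilon\ge\delta/8$ give $\operatorname{gen}(Z)\ge\delta\varepsilon k/(32aR\Lambda)$. By Lemma 2, $Z$ contains a $(\delta/2)$-spread set of the stated size. Replace each member $w$ by $\hat w\in U_0$. Each pairwise disagreement changes by at most $\delta/2$. The new models are therefore distinct and form a $\delta$-spread set, and each passes the target test.

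(b) Given any $x_1,\dots,x_n$, define $\Psi$ on $W_+$ by (7), with $\bar T$ in place of $T$. Let
$$Z'=\{\theta\in Z:\ \Psi(\bar T^i\theta)=0\text{ for }0\le i<m\}.$$
This imposes $m(2n+1)$ odd equations. By Lemma 1(iv) and the hypothesis on $n$,
$$\operatorname{gen}(Z')\ge m\Big(\frac{\varepsilon^2k}{4aR\Lambda}-(2n+1)\Big)\ge\frac{m\varepsilon^2k}{8aR\Lambda}\ge\frac{\delta\varepsilon k}{64\,aR\Lambda}.$$
The argument of (a), applied to $Z'$, gives a $\delta$-spread set $F_0\subset U_0$ of at least $\frac13\exp(\delta^3\varepsilon k/(128aR\Lambda))$ heads. Each passes the target test and satisfies $\Psi=0$.

Draw $z$ from the target marginal. For each $\theta\in F_0$, the event $(\theta^\top z)(\bar T(\theta)^\top z)>0$ has probability $1-D(\theta,\bar T\theta)\ge1/2$. So some $z$ works for at least half of $F_0$. Apply Lemma 3, taking $H$ to be the symmetric set of heads in $U_0$ that pass the target test and have target error $1/2$. ∎

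### A.3 Proof of Theorem 3

Apply Theorem 2(a) with $\delta=1/16$. We obtain $N\ge\frac13\exp(2^{-18}\varepsilon k/(aR\Lambda))$ admissible ground truths. Their predictions $v_1,\dots,v_N$ satisfy $|\langle v_i,v_j\rangle|\le1/8$ for $i\ne j$.

Suppose a classifier $f$ disagrees with each of $L$ of them on at most $1/4$ of the target. Then $\langle f,v_i\rangle\ge1/2$ for these indices. Summing over them,
$$\frac L2\le\Big\|\sum v_i\Big\|\le\sqrt{L+L^2/8},$$
so $L\le8$.

Now choose the ground truth uniformly among the $N$ candidates. Condition on the source inputs and on the learner's randomness, which are independent of this choice. The learner then has at most $2^n$ possible outputs, so it succeeds with probability at most $8\cdot2^n/N$. Hence $2^n\ge N/16$. The claim follows because $\log_248<6$ and $\log_2e>1$. ∎

### A.4 Proof of Theorem 4

**The cycle in the example.** For $x\sim\mathcal N(0,\Sigma)$ we have $\mathbb E[f_\theta(x)x]=\sqrt{2/\pi}\,\Sigma\theta/\sqrt{\theta^\top\Sigma\theta}$. Also $(\Sigma+I)^{-1}\Sigma=A$. Thus $T(\theta)$ is a positive multiple of $A\theta$.

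A nondegenerate centered Gaussian variable $g$ satisfies $\Pr(|g|\le t\,\mathbb E|g|)\le2t/\pi$, so Assumption 1 holds with $a=1$. Further,
$$\frac{(\mathbb E_Q|\theta^\top x|)^2}{\|\theta\|_M^2}=\frac2\pi\cdot\frac{\theta^\top\Sigma\theta}{\theta^\top(\Sigma+I)\theta}\ge\frac2\pi e^{-\Lambda/2}\ge e^{-\Lambda},$$
because $2/\pi>e^{-1/2}$. By (3), Assumption 2 holds with $k=d$.

**Part (a).** Let $q=\lfloor d/2\rfloor$. Let $p_1,\dots,p_q$ be the vectors $e_{2j-1}+e_{2j}$ with $2j\le d-1$, together with $e_{d-1}$ if $d$ is even. Write $U$ for their span. The diagonal entries of $A$ are distinct, so $U+AU=e_d^\perp$.

Put $p_0=-(p_1+\dots+p_q)$. For $\tau>0$, take the inputs $x_i=p_i+\tau e_d$ for $0\le i\le q$, all with label $+1$. (Replacing an example $(x,y)$ by $(-x,-y)$ does not affect the test, so both classes can be represented.) Let
$$K_\tau=\{\theta\in\mathbb S^{d-1}:\ \theta^\top x_i\ge0\text{ and }(A\theta)^\top x_i\ge0\text{ for all }i\}.$$
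Summing the first family of inequalities shows that $\theta_d\ge0$ on $K_\tau$.

Let $\theta$ be a limit of points of $K_\tau$ along a sequence $\tau\to0$. The numbers $\theta^\top p_i$ are nonnegative and sum to zero, so $\theta\perp U$. In the same way $A\theta\perp U$, that is, $\theta\perp AU$. Hence $\theta=e_d$. By compactness we may fix $\tau$ so that $K_\tau$ lies in the open set $O=\{\theta:D(\theta,e_d)<\eta\}$.

For all sufficiently close samples, every passing head lies in $O$. Otherwise a sequence of unit counterexamples would have a limit point in $K_\tau\setminus O$. Finally, $e_d$ and $Ae_d$ have strictly positive scores on every $x_i$, and this persists for nearby samples.

**Part (b).** Represent a head by the unit vector $u$ in the direction of $\Sigma^{1/2}\theta$. Then $D$ is the angle between representatives divided by $\pi$. Since $A$ and $\Sigma$ commute, $T^R$ sends $u$ to the direction of $A^Ru$.

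Suppose $u$ passes the test, and put $\beta=u^\top A^Ru>0$. Then $\|A^Ru-\beta u\|\le\beta\tan(\pi\varepsilon)\le4\varepsilon\beta$, that is,
$$\sum_ju_j^2\big(A_{jj}^R/\beta-1\big)^2\le16\varepsilon^2.$$
Let $t=4\varepsilon/\rho\le1/2$ and $I_u=\{j:|A_{jj}^R/\beta-1|\le t\}$. Then $\sum_{j\notin I_u}u_j^2\le\rho^2$. The set $I_u$ is an interval of integers, and
$$(|I_u|-1)\frac{R\Lambda}{2d}\le\log\frac{1+t}{1-t}\le3t.$$
So $I_u$ lies in one of at most $d$ windows of $L=\min\{d,\lfloor1+24\varepsilon d/(\rho R\Lambda)\rfloor\}$ consecutive coordinates.

The angle between $u$ and its normalized restriction to that window is at most $\arcsin\rho\le\pi\rho/2$. The unit sphere of the window has a Euclidean $\rho$-net of size at most $(3/\rho)^L$. Moving to the net adds an angle of at most $\pi\rho/2$. The union of the nets is therefore a cover of $D$-radius $\rho$ of the stated size.

For the last assertion, take $\rho=1/8$. If $\delta<1/4$, each ball contains at most one member of a $\delta$-spread set.

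**Part (c).** Let $\mathcal H$ be the set of centers from (b) with $\rho=1/(8B^2)$. Output a member of $\mathcal H$ with the least empirical source error. Some member has source error at most $B\rho=1/(8B)$.

By Hoeffding's inequality and a union bound, $n\ge128B^2\log(4|\mathcal H|)$ examples estimate all source errors in $\mathcal H$ to within $1/(16B)$, with probability at least $1/2$. The output then has source error at most $1/(4B)$, and so target error at most $1/4$. The bound on $|\mathcal H|$ from (b) finishes the proof. ∎

## B Details in Section 3

**Condition (2).** For $\ell(z)=(1-z)^2$ take $s=2$, since $2z-z^2\le2z\le4z$.

For cross-entropy with Tsallis entropy, let $p=1/(1+e^{-z})$, $q=1-p$ and
$$\ell_0(z)=\log(1+e^{-z})+\frac{1-p^\alpha-q^\alpha}{\alpha-1},$$
where the second term is the Gibbs entropy at $\alpha=1$. The entropy is even in $z$, so $\ell_0(-z)-\ell_0(z)=z$. For $z\ge0$ and $\alpha\in[1,2]$,
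$$-\ell_0'(z)=q+\alpha pq\int_q^pt^{\alpha-2}\,dt\ \le\ \frac12+2pq\log\frac pq=\frac12+\frac{2z}{2+2\cosh z}\ \le\ \frac12+\frac{2z}{4+z^2}\ \le\ 1.$$
Hence $\ell=\ell_0/\ell_0(0)$ satisfies (2) with $s=1/\ell_0(0)$. Dropping the entropy term gives the same conclusion for cross-entropy alone.

**Formula (3).** With the squared loss and $\Omega(\theta)=\lambda\|\theta\|^2$, the map (1) minimizes $J(\cdot\,;\theta)$, and $G(\theta)=2\,\mathbb E_Q|\theta^\top x|-\|\theta\|_M^2$. The map $\iota(\theta)=\theta\,\mathbb E_Q|\theta^\top x|/\|\theta\|_M^2$ is continuous and odd on $\mathbb S^{d-1}$. It satisfies $G(\iota(\theta))=(\mathbb E_Q|\theta^\top x|)^2/\|\theta\|_M^2$, which gives (3).

**Log-concave targets.** The degree-one case of the Carbery–Wright inequality [23] states that a nonzero linear function $g$ of a vector with log-concave density satisfies $\Pr(|g|\le t\|g\|_{L^2})\le C_0t$ for all $t>0$. Here $C_0\ge1$ is an absolute constant. Since $\mathbb E|g|\le\|g\|_{L^2}$, Assumption 1 holds with $a=C_0$.

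Taking $t=1/(2C_0)$ gives $\mathbb E|g|\ge\|g\|_{L^2}/(4C_0)$. For $\lambda=0$, formula (3) then gives $\Lambda\le2\log(4C_0)$. Both conclusions depend only on the law of $|\theta^\top x|$, so they also hold when $yx$ has a log-concave density.

## C Limitations and Future Directions

Our theorems describe which models the cycle accepts when it is scored by classification error, and what a learner can infer from acceptance. They do not show that the CST training algorithm converges to one of these models. Nor do they show that these models minimize its full objective, which also involves the squared cycle loss and the entropy. The source margins in Theorems 1(a) and 2(b) may be small, unlike those in Theorem 1(b).

Several quantitative questions remain. We have not optimized the dependence on $a$ and $\delta$. The sample size $n=\lfloor d/2\rfloor$ lies between Theorems 1(a) and 4(a). Theorem 2(b) allows $n$ of order $\varepsilon^2k/(aR\Lambda)$, and we do not know whether $\varepsilon^2$ can be replaced by $\varepsilon$ there. Finally, our proofs use the exchange of two labels, and we leave open a version for more classes in which every class is used.
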